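# Causal Structure Identifiable from a Single Cumulant Slice under Gaussian Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian measurement error does not affect cumulants of order above two. This has led to the proposal of learning a hidden linear non-Gaussian DAG from one symmetric matrix, the balanced slice of a cumulant tensor of even order at least four. We ask which DAGs this matrix can tell apart, and answer the question for linear acyclic models with independent noises and generic parameters. First, the rank test proposed for the slice detects d-separation in a larger graph, which has an additional edge wherever two internally disjoint directed paths join nonadjacent vertices. The PC-ME algorithm learns this larger graph, and no rank test of subexponential size on the same matrix can repair it. Second, the slice nevertheless determines the Markov equivalence class, and often more. Two DAGs are equivalent for the slice exactly when they have the same skeleton, the same v-structures and the same *anchors*, a new invariant computable in polynomial time. A sparsest-fit estimator, based on exhaustive search, recovers this finer class consistently.

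## 1 Introduction

Constraint-based causal discovery reads a graph from the conditional independence (CI) relations of its variables [Spirtes *et al.*, 2000]. In linear Gaussian models, these relations are rank constraints on the covariance matrix [Sullivant *et al.*, 2010]. Two DAGs give the same covariance model exactly when they share their skeleton and v-structures [Verma and Pearl, 1990].

Measurement error destroys these constraints. For non-Gaussian hidden variables observed with Gaussian error, [Zhang *et al.*, 2025] proposed to replace the covariance matrix by the matrix $C$ with entries $\mathrm{cum}(\tilde X_i,\tilde X_i,\tilde X_j,\tilde X_j)$, or by an analogue of higher even order. This matrix is unaffected by the error and has only quadratically many entries. Their Theorem 1 asserts that its rank constraints generically characterize CI. Their Theorem 2 asserts that the resulting PC-ME algorithm recovers the Markov equivalence class.

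However, $C$ is built from an *entrywise power* of the matrix of total effects, and the power of a sum over paths has cross terms. As a result, both assertions fail already on four vertices (Section 3.1). This raises a more basic question: **which causal graphs can this matrix distinguish, by any method?**

The cross terms turn out to hide CI relations from rank tests while revealing edge directions that CI cannot. Consider the chain with edges $i\to i+1$ and $i\to i+2$ on at least four vertices. PC-ME returns the complete graph. Yet the slice generically identifies the chain as the unique sparsest fitting DAG, including its direction of time.

Our contributions hold for generic parameters and every even order at least four:

- We show that the proposed rank test characterizes d-separation in an explicit closure of the DAG (Theorem 1). Any polynomial test on the slice that repairs it needs exponential degree in the worst case (Proposition 1).
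- We characterize graphically when two DAGs are equivalent for the slice (Theorem 2). This relation strictly refines Markov equivalence.
- We give a consistent estimator of the finer class (Theorem 3). We also show that a random DAG with constant edge probability is alone in its class with probability tending to one (Proposition 3).

All proofs are in the appendix.

## 2 The Measurement Error Model and Its Cumulant Slice

Let $G$ be a DAG on $n$ vertices, with parent sets $pa(w)$. Paths are directed unless stated otherwise, and ancestors are proper. A path is *induced* if no edge joins two of its nonconsecutive vertices. We write $G[S]$ for the subgraph induced on $S$, and $iP$ for the list consisting of $i$ followed by $P$.

A *path matrix* of a DAG is a matrix $(I-\Lambda)^{-1}$, where $\Lambda_{xy}=0$ unless $y\to x$. Its $(x,y)$ entry is the total weight of the paths from $y$ to $x$.

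The hidden variables satisfy $X=BX+\varepsilon$, where $A=(I-B)^{-1}$ is a path matrix of $G$ and the noises $\varepsilon_t$ are independent. We observe $\tilde X_i=\beta_iX_i+e_i$, where $\beta_i\ne0$ and $e$ is Gaussian and independent of $X$. Rescaling $X$ preserves the graph, so we take $\beta_i=1$.

**Definition 1 (Balanced slice).** *Fix an integer $m\ge2$, and suppose that the noises have finite cumulants $\kappa_t$ of order $2m$. The slice $C$ has entries*

$$C_{ij}=\mathrm{cum}(\underbrace{\tilde X_i,\dots,\tilde X_i}_{m},\underbrace{\tilde X_j,\dots,\tilde X_j}_{m}).$$

By multilinearity of cumulants,

$$C=C_G(\theta)=MKM^{\top},\qquad M_{xy}=A_{xy}^{\,m},\qquad K=\mathrm{diag}(\kappa), \tag{1}$$

with parameter $\theta=(B,\kappa)$. Let $\mathcal M(G)$ be the set of matrices (1) with real $\theta$, and let $\mathcal V(G)$ be its Zariski closure over $\mathbb C$. A statement holds *generically* if it holds outside the zero set of a nonzero polynomial in $\theta$.

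**Objective.** Call $G$ and $H$ *slice equivalent* if $\mathcal V(G)=\mathcal V(H)$. We aim to describe this relation graphically and to compare it with what the rank test detects.

## 3 What the Slice Identifies

We first determine what the rank test measures (Section 3.1), and then what the whole matrix determines (Section 3.2).

### 3.1 Rank Constraints

The test of [Zhang *et al.*, 2025] declares $X_i\perp\!\!\!\perp X_j\mid X_P$ when $\mathrm{Rank}(C_{iP,jP})=|P|$.

**Illustrative Example.** Consider the diamond $1\to2\to4$, $1\to3\to4$, in which $X_1\perp\!\!\!\perp X_4\mid X_2,X_3$. For $m=2$,

$$\det C_{123,423}=\kappa_1\kappa_2\kappa_3\,(M_{41}-M_{42}M_{21}-M_{43}M_{31})=2\kappa_1\kappa_2\kappa_3B_{21}B_{31}B_{42}B_{43}.$$

The test therefore misses this CI relation whenever the parameters are nonzero. The cross term acts as an edge $1\to4$.

**Definition 2 (Closure).** *Let $t$ be an ancestor of $w$. A bottleneck of $(t,w)$ is a vertex other than $t$ and $w$ that lies on every path from $t$ to $w$. The closure $G^*$ has an edge $t\to w$ exactly when $t$ is an ancestor of $w$ and $(t,w)$ has no bottleneck. Its parent sets are denoted $pa^*(w)$. Edges of $G^*$ that are not in $G$ are called phantom.*

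A *split* from $s$ to $w$ is a pair of distinct induced paths of $G$ from $s$ to $w$ with no common interior vertex. By Menger's theorem, $s\to w$ is phantom exactly when such a split exists.

**Theorem 1 (Rank constraints of the slice).** *Let $m\ge2$, and let $i,j\notin P$ be distinct. For generic $\theta$, $\mathrm{Rank}(C_{iP,jP})=|P|$ if and only if $P$ d-separates $i$ and $j$ in $G^*$.*

**Corollary 1.** *For generic $\theta$, PC-ME with exact ranks, unrestricted conditioning sets and the complete orientation rules returns the Markov equivalence class of $G^*$. This is the class of $G$ if and only if $G$ has no split.*

**Remark 1.** Since $G\subseteq G^*$, a generic rank drop does imply CI. It is the converse that fails. The closure does not depend on $m$, so voting over several orders does not help.

A different determinant formed from the same slice cannot solve the problem at moderate size.

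**Proposition 1.** *Let $G_r$ consist of the paths $s\to p_a\to w$ for $a=1,\dots,r$, where $r\ge2$, and let $G_r^+$ also contain $s\to w$. Every polynomial in the entries of $C$ that vanishes on $\mathcal M(G_r)$ but not on $\mathcal M(G_r^+)$ has degree at least $m^{r-1}$.*

Thus a rank test for $X_s\perp\!\!\!\perp X_w\mid X_{p_1},\dots,X_{p_r}$, applied to a matrix whose entries are affine in $C$, needs at least $m^{r-1}$ rows.

### 3.2 Equivalence for the Slice

A phantom edge has no free parameter of its own. In the diamond, the $m$-th roots of $M_{41}$, $M_{42}M_{21}$ and $M_{43}M_{31}$ satisfy an additive relation. The next definition records the total effects that such relations involve, together with the adjustment sets that compute them.

**Definition 3 (Anchors).** *A vertex $y$ is a corner of $w$ if either*

- *$y\to w$ is phantom, or*
- *$y\in pa(w)$, and some phantom parent of $w$ has a path in $G$ to $y$ that contains no other vertex of $pa(w)$.*

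*Let $R(w)$ be the set of corners of $w$. For $y\in pa^*(w)$, let $Z(y,w)$ be the set of $t\in pa^*(w)\setminus\{y\}$ that have a path in $G^*$ to $y$ with no interior vertex in $pa^*(w)$. The anchors of $G$ are the triples $(y,w,Z(y,w))$ with $y\in R(w)$.*

All anchors can be found by polynomially many reachability computations. A DAG without splits has none.

**Theorem 2 (Slice equivalence).** *Let $m\ge2$, and let $G$ and $H$ be DAGs on the same vertices. The following are equivalent.*

1. *$G$ and $H$ are slice equivalent.*
2. *$H$ has no more edges than $G$, and $C_G(\theta)\in\mathcal M(H)$ for a set of real $\theta$ of positive Lebesgue measure.*
3. *$G$ and $H$ have the same skeleton, the same v-structures and the same anchors.*

**Remark 2.** The relation is the same for all $m\ge2$. For covariance matrices, which correspond to $m=1$, the condition on anchors is absent.

**Example 1.** The Markov class of the diamond has two other members, containing $2\to1\to3$ and $3\to1\to2$ respectively. Neither has a split, so they are slice equivalent. The diamond has the anchors $(1,4,\emptyset)$, $(2,4,\{1\})$ and $(3,4,\{1\})$, and is alone in its class.

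The only covered edge reversal available in either of the other two graphs produces the diamond. So, unlike Markov classes [Chickering, 1995], slice classes need not be connected by covered edge reversals.

**Example 2.** Let $u\to v$, let both $u$ and $v$ point to $y_1$ and $y_2$, and let $y_1$ and $y_2$ point to $w$. Reversing $u\to v$ preserves the skeleton, the v-structures and all splits. It changes $Z(v,w)$ from $\{u\}$ to $\emptyset$, so the slice detects the reversal.

## 4 Application to Causal Structure Learning

Theorem 2 suggests fitting the entire slice. The following procedure is in the spirit of the sparsest-permutation principle [Raskutti and Uhler, 2018].

**Algorithm 1 (Sparsest slice fit).**

**Require:** the sample slice $\hat C$ of $N$ independent observations.

1. Find all DAGs $H$ with $\mathrm{dist}(\hat C,\mathcal M(H))\le N^{-1/3}$ in the Frobenius norm.
2. Choose one with the fewest edges. If there is none, choose any DAG.
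3. Return its skeleton, v-structures and anchors.

**Complexity.** The search is exhaustive, and we make no claim of computational efficiency.

**Theorem 3 (Consistency).** *Fix $G$ and $m\ge2$, and assume that the noises have finite moments of order $4m$. For generic $\theta$, Algorithm 1 returns the skeleton, v-structures and anchors of $G$ with probability tending to one as $N\to\infty$.*

In particular, all d-separations of $G$ can be recovered from the slice. By Theorem 2, every other member of the returned class reproduces the slice of $G$ on a parameter set of positive measure, where the slice cannot separate the two.

## 5 Two Families of Graphs

We compare the rank test with the full slice on two families where both can be evaluated exactly.

**Proposition 2.** *Let $n\ge4$, and let $G$ have the $2n-3$ edges $i\to i+1$ and $i\to i+2$. Then $G^*$ is complete, and $G$ is alone in its slice class.*

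This graph is Markov equivalent to its time reversal.

**Proposition 3.** *Fix $p\in(0,1)$, and include each edge $i\to j$ with $i<j$ independently with probability $p$. Then $G$ is alone in its slice class with probability $1-O(n^2e^{-cn})$, where $c=c(p)>0$. The expected number of nonadjacent pairs in $G^*$ is $O(n)$.*

By contrast, the Markov class has another member with probability at least $p$, since the edge $1\to2$ is reversible whenever it is present.

The structure-learning experiments of [Zhang *et al.*, 2025] use $p=2/(n-1)$. There the expected number of splits is at most $\sum_\ell\binom n\ell(2p)^\ell\le e^{2np}$, which is bounded in $n$. This may explain why phantom edges went unnoticed.

## 6 Related Works

The closest work is [Zhang *et al.*, 2025], which supplies the model, the slice and the test. Theorem 1 corrects its characterization, and Theorems 2 and 3 establish and sharpen the identifiability it aimed for.

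Identifiability under measurement error from the full distribution is studied in [Zhang *et al.*, 2018; Dai *et al.*, 2022; Yang *et al.*, 2022]. The full distribution carries more information than one slice. Without error, it identifies the DAG [Shimizu *et al.*, 2006], and its equivalence classes with latent variables and cycles are characterized in [Dai *et al.*, 2026]. Algebraic constraints on whole moment or cumulant tensors are studied in [Robeva and Seby, 2021; Améndola *et al.*, 2023]. We know of no earlier equivalence theorem for the balanced slice.

Three ingredients of our proofs come from elsewhere. Bottlenecks are the dominators of flow graph theory [Lengauer and Tarjan, 1979]. The restriction to induced subgraphs in Lemma 3 adapts an argument for Gaussian path diagrams [Nowzohour *et al.*, 2017]. The root-of-unity arguments in Proposition 1 and Lemma 7 parallel the analysis of coordinate-wise powers of linear spaces in [Dey *et al.*, 2020].

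## 7 Conclusion

For generic linear acyclic models with Gaussian measurement error, the proposed rank test on the balanced slice describes the closure of the DAG. The slice as a whole determines the skeleton, the v-structures and the anchors. It remains open whether these can be learned from the slice in polynomial time for graphs of bounded degree.

## A Proofs for Section 3.1

We use one decomposition repeatedly. Let $L$ be a path matrix and let $t\notin P$. Let $\Gamma^P_{xt}$ be the total weight of the paths from $t$ to $x$ that contain no vertex of $P\setminus\{x\}$. Cutting each path at its first vertex in $P$ gives

$$L_{xt}=\sum_{p\in P}L_{xp}\Gamma^P_{pt}+\mathbf 1[x\notin P]\,\Gamma^P_{xt}. \tag{2}$$

Since $L_{PP}$ is unitriangular, it follows that

$$\Gamma^P_{Pt}=L_{PP}^{-1}L_{Pt},\qquad \Gamma^P_{xt}=L_{xt}-L_{xP}L_{PP}^{-1}L_{Pt}=\det L_{xP,tP}\quad(x\notin P). \tag{3}$$

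**Lemma 1.**

*(a) A vertex that lies on every $G$-path from $t$ to $x$ lies on every $G^*$-path from $t$ to $x$.*

*(b) Fix $w$. For each ancestor $t$ of $w$ there is $\rho(t)\in pa^*(w)$ such that every path matrix $L$ of $G^*$ satisfies*

$$L_{qt}=L_{q\rho(t)}L_{\rho(t)t}\qquad\text{for all } q\in pa^*(w)\cup\{w\}. \tag{4}$$

*(c) $M$ is a path matrix of $G^*$.*

*Proof.* (a) If a $G^*$-path avoids $c$, each of its edges can be replaced by a $G$-path avoiding $c$.

(b) For $t\in pa^*(w)$, take $\rho(t)=t$. Otherwise, let $\rho(t)$ be the last bottleneck of $(t,w)$. It lies in $pa^*(w)$, because a bottleneck of $(\rho(t),w)$ would be a later bottleneck of $(t,w)$.

Every $q\in pa^*(w)\setminus\{\rho(t)\}$ has a path to $w$ avoiding $\rho(t)$. Hence every path from $t$ to $q$, or to $w$, contains $\rho(t)$. Now (a) gives (4).

(c) Equation (4) holds for $A$, and hence for $M$. By unitriangularity, we can choose $\Lambda_{wq}$ for $q\in pa^*(w)$ so that $M_{wt}=\sum_q\Lambda_{wq}M_{qt}$ for all $t\in pa^*(w)$. By (4), this identity extends to all ancestors $t$ of $w$. Both sides vanish for every other $t\neq w$. Thus $(I-\Lambda)M=I$. ∎

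**Lemma 2.** *For $L=M$, the polynomial $\Gamma^P_{xt}$ in $B$ is nonzero if and only if $G^*$ has a path from $t$ to $x$ containing no vertex of $P\setminus\{x\}$.*

*Proof.* If there is no such path, the sum is empty. Suppose there is one. We may assume that $x\notin P$ and $x\neq t$.

Expanding $M_{PP}^{-1}$ in (3) writes $\Gamma^P_{xt}$ as $M_{xt}$ plus signed products $M_{xp_k}\cdots M_{p_2p_1}M_{p_1t}$, with $k\ge1$ and distinct $p_a\in P$. Every monomial of such a product has degree exactly $m$ in the coefficients of the edges entering $p_1$.

By Lemma 1(a), $P$ contains no bottleneck of $(t,x)$. Apply Menger's theorem between consecutive bottlenecks. This gives two $G$-paths from $t$ to $x$, possibly equal, whose only common interior vertices are bottlenecks. Let $\pi_1$ and $\pi_2$ be their weights.

The monomial $\pi_1\pi_2^{m-1}$ has a positive coefficient in $M_{xt}=A_{xt}^m$. For each $p\in P$, its degree in the edges entering $p$ is less than $m$. So it does not cancel. ∎

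**Proof of Theorem 1.** The minor $\det C_{PP}$ is generically nonzero, so we must decide when $\det C_{iP,jP}$ vanishes identically.

For $\kappa>0$, Lemma 1(c) makes $C$ a covariance matrix of the Gaussian model of $G^*$. Therefore d-separation in $G^*$ implies that the minor vanishes identically.

Conversely, suppose that $i$ and $j$ are d-connected given $P$ in $G^*$. Then some walk in the skeleton joins them, with its colliders in $P$ and its other vertices outside $P$ [Shachter, 1998].

Form the bipartite graph between $P\cup\{i,j\}$ and the complement of $P$ that joins $x$ to $t$ when $\Gamma^P_{xt}\not\equiv0$. Cut the walk at its colliders and apply Lemma 2. This shows that $i$ and $j$ are connected in the bipartite graph. Take a shortest, hence chordless, connection

$$i=p_0,\ t_0,\ p_1,\ t_1,\ \dots,\ p_k,\ t_k,\ p_{k+1}=j,$$

and put $T=(P\setminus\{p_1,\dots,p_k\})\cup\{t_0,\dots,t_k\}$.

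Row reduction using (3) leaves bidiagonal determinants, so

$$\det M_{iP,T}=\pm\prod_{a=0}^k\Gamma^P_{p_at_a}\not\equiv0,\qquad \det M_{jP,T}=\pm\prod_{a=0}^k\Gamma^P_{p_{a+1}t_a}\not\equiv0.$$

By the Cauchy–Binet formula, their product is the coefficient of $\kappa_T=\prod_{t\in T}\kappa_t$ in $\det C_{iP,jP}$. ∎

Corollary 1 follows from the correctness of the PC algorithm with a d-separation oracle [Spirtes *et al.*, 2000; Meek, 1995].

**Proof of Proposition 1.** In $G_r^+$, replace the parameters $B_{ws}$ and $\kappa_w$ by the free coordinates $z=M_{ws}$ and $C_{ww}$. Fix all coordinates except $z$ generically. Then $C$ is affine in $z$, so the polynomial restricts to a nonzero polynomial in $z$ of no larger degree.

Multiplying $B_{wp_a}$ by an $m$-th root of unity $\zeta_a$ leaves $M_{wp_a}$ unchanged. Hence $C\in\mathcal V(G_r)$ whenever $z=(\sum_a\zeta_aB_{wp_a}B_{p_as})^m$. Taking $\zeta_1=1$ gives $m^{r-1}$ distinct zeros. ∎

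## B Proof of Theorem 2

### B.1 Preliminaries

Call $C$ *regular* if all its principal minors are nonzero. Generic slices are regular, since $I\in\mathcal M(G)$. Given an ordering of the vertices, a regular $C$ factors uniquely as $LDL^\top$, with $L$ unit lower triangular and $D$ diagonal. If $F$ is the set of predecessors of $y$, then

$$L_{xy}=\det C_{xF,yF}\,/\det C_{yF,yF}. \tag{5}$$

For $C=C_G(\theta)$ and a topological order of $G$, the factors are $M$ and $K$.

**Lemma 3.**

*(a) Every regular point of $\mathcal V(G)$ equals $C_G(\theta)$ for at least one, and only finitely many, complex $\theta$. The variety is irreducible, of dimension $n+|E(G)|$.*

*(b) If $G$ and $H$ are slice equivalent, so are $G[S]$ and $H[S]$ for every $S$.*

*(c) Slice equivalent DAGs have the same skeleton and v-structures.*

*Proof.* (a) The variety is the Euclidean closure of the complex image of (1). Along a sequence converging to a regular point, $M$ and $K$ converge. So $A$ is bounded, and a subsequence of $B=I-A^{-1}$ converges. Finiteness holds because $M$ has finitely many entrywise roots. The last claim follows.

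(b) Let $C\in\mathcal M(G[S])$ be regular. Then $C\oplus I\in\mathcal V(G)=\mathcal V(H)$, so $C\oplus I=C_H(\theta')$ by (a). Its triangular factor $M'$ is block diagonal, and hence so are $A'$ and $B'$. Thus $C\in\mathcal V(H[S])$. Take closures and use symmetry.

(c) Apply (b) with $|S|=2$ and compare dimensions. Then apply it to each unshielded triple $x-y-z$, on which $C_{xz}\equiv0$ exactly when $y$ is a collider. ∎

**Lemma 4.** *$R(w)$ consists of the initial vertices of the splits ending at $w$, together with the two vertices immediately preceding $w$ in each such split.*

*Proof.* These vertices are corners, because an induced path to $w$ contains only one parent of $w$. Conversely, every phantom parent starts a split.

It remains to consider $y\in pa(w)\cap R(w)$. Shortening the path in Definition 3 gives an induced path $\pi$ from a phantom parent $s$ through $y$ to $w$. Some path $\pi'$ from $s$ to $w$ avoids $y$. Let $s'$ be the last vertex of $\pi'$ before $w$ that lies on $\pi$. It is not adjacent to $w$. Take both paths from $s'$ onward, and shorten the second to an induced path. This gives a split in which $y$ immediately precedes $w$. ∎

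**Lemma 5.** *If $G$ and $H$ are Markov equivalent and $R_G(w)=R_H(w)$ for all $w$, then $G^*$ and $H^*$ are Markov equivalent.*

*Proof.* The phantom parents of $w$ are its nonadjacent corners. So the phantom edges agree, including their directions, and the closures have the same skeleton.

Let $x\to w\leftarrow y$ be a v-structure of $G^*$. If both or neither of its edges are phantom, it is also a v-structure of $H^*$. Otherwise, say that $x\to w$ is the phantom edge, and suppose that $w\to y$ in $H$.

Take a split of $H$ from $x$ to $w$, with $p_1,p_2$ immediately preceding $w$. These are corners adjacent to $w$, so $p_a\to w\leftarrow y$ in $G$. This is not a v-structure of $H$, so $p_a$ is adjacent to $y$. By acyclicity, $p_a\to y$ in $H$.

Then $H$ has two internally disjoint paths from $x$ to $y$. So $x$ and $y$ are adjacent in $H^*$, a contradiction. The argument is symmetric in $G$ and $H$. ∎

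**Lemma 6.** *Let $C=LDL^\top$ be regular, with $L$ a path matrix of $G^*$ and $D$ diagonal. Let $y\in pa^*(w)$ and $Z=Z(y,w)$. Then*

$$L_{xy}=\det C_{xZ,yZ}\,/\det C_{yZ,yZ}\qquad\text{for all }x\in pa^*(w)\cup\{w\}.$$

*Proof.* Put $Q=pa^*(w)\cup\{w\}$. By (4), $C_{QQ}=L_{QQ}\bar DL_{QQ}^\top$ for a diagonal matrix $\bar D$.

Cut each nontrivial path from $Q$ to $y$ at its last vertex in $Q$ before $y$. That vertex lies in $Z$. So $L_{yQ}=\mathbf e_y^\top+\sum_{z\in Z}\gamma_zL_{zQ}$ for some scalars $\gamma_z$, where $\mathbf e_y$ is a unit vector. Hence

$$C_{xy}-\sum_{z\in Z}\gamma_zC_{xz}=L_{xy}\bar D_{yy}\qquad(x\in Q).$$

The right side vanishes for $x\in Z$. A column operation now gives $\det C_{xZ,yZ}=L_{xy}\bar D_{yy}\det C_{ZZ}$. Divide by the case $x=y$. ∎

### B.2 Sufficiency: 3 implies 2

Assume condition 3. The two graphs have equally many edges.

Take $\kappa=1$, and set all edge coefficients of $G$ to a small $\delta>0$. By Lemma 1(c), $C=C_G(\theta)$ lies in the Gaussian model of $G^*$. By Lemma 5, this is also the Gaussian model of $H^*$. Thus $C=M'K'M'^\top$, with $M'$ a real path matrix of $H^*$ and $K'$ positive diagonal.

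For each edge $p\to x$ of $H$, equation (5) gives $M'_{xp}=\delta^m+O(\delta^{m+1})>0$. These inequalities persist on an open set of positive $\theta$. Fix any $\theta$ in this set. We show that $C\in\mathcal M(H)$.

Since the anchors agree, Lemma 6 gives

$$M'_{xy}=M_{xy}\qquad\text{for } y\in R(w),\ x\in R(w)\cup\{w\}. \tag{6}$$

So $M'$ is positive on phantom edges as well. By (4) and induction along a topological order of $H$, all entries of $M'$ are nonnegative.

Let $A'$ be the nonnegative entrywise $m$-th root of $M'$. It satisfies (4) for $H$, and it agrees with $A$ on the entries in (6). We show row by row, in the same order, that $A'$ is a path matrix of $H$.

Let $P=pa_H(w)$. Choose $B'_{wq}$ for $q\in P$ so that the defect

$$\Delta_t=A'_{wt}-\sum_{q\in P}B'_{wq}A'_{qt}$$

vanishes for $t\in P$. We need it to vanish for all $t\ne w$. This is clear for nonancestors of $w$. By (4), it remains to treat a phantom parent $s$.

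Let $P_0$ be the set of corners of $w$ that are adjacent to $w$. It is the same set in both graphs. In either graph, a path from $s$ first meets the parents of $w$ in $P_0$. Apply (2) to $A$, and to the earlier rows of $A'$. This gives vectors $c$ and $c'$ with

$$A_{qs}=\sum_{p\in P_0}A_{qp}c_p\quad(q\in P_0\cup\{w\}),\qquad A'_{qs}=\sum_{p\in P_0}A'_{qp}c'_p\quad(q\in P).$$

The equations with $q\in P_0$ determine $c$ and $c'$, so $c=c'$ by (6). Using (6) again, the second identity also holds for $q=w$. Hence $\Delta_s=\sum_{p\in P_0}\Delta_pc'_p=0$.

Thus $A'$ is a real path matrix of $H$, and $C\in\mathcal M(H)$. ∎

**2 implies 1.** A set of positive measure is Zariski dense, so $\mathcal V(G)\subseteq\mathcal V(H)$. By Lemma 3(a), irreducibility and dimension force equality. ∎

### B.3 Necessity: 1 implies 3

The central step shows that the effect of a corner must be a pure power in the parameters of any equivalent graph.

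**Lemma 7 (Rigidity).** *Let $G$ and $H$ be slice equivalent, let $w$ be a sink of $G$, and let $y\in R_H(w)$. Let $F$ be the set of predecessors of $y$ in a topological order of $H$. Suppose that each of $t_1,t_2$ has a possibly trivial path to $y$ in $G^*$ avoiding $F$. Then $G$ has no pair of paths from $t_1$ and $t_2$ to $w$ that avoid $F$ and meet only at $w$.*

*Proof.* Treat $\theta=(\eta,b)$ as indeterminates, where $b$ collects the coefficients of the edges entering $w$. Let $\Omega$ be an algebraic closure of $\mathbb C(\theta)$, and let $\Bbbk\subset\Omega$ be the algebraic closure of $\mathbb C(\eta)$.

The matrix $C=C_G(\theta)$ is a generic point of $\mathcal V(H)$. By Lemma 3(a), $C=C_H(\theta')$, where the entries of $\theta'$ lie in $\Omega$ and are algebraically independent over $\mathbb C$.

*Step 1: $M'_{wy}$ is the $m$-th power of a linear form in $b$ over $\Bbbk$.*

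Since $w$ is a sink of $G$, the entries of $C$ outside row and column $w$ do not involve $b$. Each $C_{wx}$ with $x\ne w$ is a form of degree $m$ in $b$. Let $x$ and $q$ precede $w$ in the order of $H$. By (5), $A'_{xq}\in\Bbbk$, and $f_q:=M'_{wq}$ is a form of degree $m$ in $\Bbbk[b]$.

Put $P=pa_H(w)$. By Lemma 3(c), $P\subseteq pa_G(w)$. If $\kappa=1$ and all coefficients outside $b$ are zero, then $f_p=b_p^m$ for $p\in P$. By the Jacobian criterion, the $f_p$ with $p\in P$ are therefore algebraically independent over $\Bbbk$. Writing $u_q=A'_{wq}$, we conclude that the $u_p$ with $p\in P$ are linearly independent over $\Bbbk$.

For a phantom parent $s$ of $w$ in $H$, equations (2) and (3) give

$$u_s=\sum_{p\in P}c_pu_p,\qquad c=(A'_{PP})^{-1}A'_{Ps}\in\Bbbk^P.$$

As $\theta'$ is algebraically independent, $c_p\ne0$ exactly when some $H$-path from $s$ first meets $P$ at $p$. A split from $s$ shows that at least two $c_p$ are nonzero. By Definition 3, we can choose $s$ so that either $y=s$, or $y\in P$ and $c_y\ne0$.

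An automorphism of $\Omega$ over $\Bbbk(b)$ multiplies each $u_q$ by an $m$-th root of unity $\zeta_q$. Applying it to the relation above gives $\sum_pc_p(\zeta_p-\zeta_s)u_p=0$. So $\zeta_p=\zeta_s$ whenever $c_p\ne0$. For such $p$, Galois theory gives $u_p/u_s\in\Bbbk(b)$. This ratio is not in $\Bbbk$, by linear independence.

Write $u_p/u_s=g/h$ with coprime polynomials $g$ and $h$. Then $f_p=\alpha g^m$ and $f_s=\alpha h^m$ for a polynomial $\alpha$. Since $f_p$ and $f_s$ are forms of degree $m$, the polynomials $g$ and $h$ are forms of equal degree, and this degree is positive. Hence they are linear and $\alpha\in\Bbbk$. This proves Step 1.

*Step 2: the linear form does not vary with $\kappa$, up to scale.*

By (5) and Step 1,

$$\Phi:=\det C_{wF,yF}=\sum_{T}\kappa_T\,\det M_{yF,T}\,\det M_{wF,T} \tag{7}$$

is the $m$-th power of a linear form in $b$. Such powers, including zero, form a Zariski closed cone. So the same holds for every complex value of $\eta$.

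An affine line in this cone cannot contain two linearly independent points $\lambda^m$ and $\mu^m$. Indeed, their midpoint is a product of $m\ge2$ pairwise nonproportional linear forms.

Fix the coefficients of $B$ outside $b$. Since $\Phi$ is affine in each $\kappa_t$, the derivative $\partial\Phi/\partial\kappa_t$ is proportional to $\Phi$ wherever $\Phi\ne0$. Thus $\Phi$ is a function of $\kappa$ times a fixed form in $b$. In particular, any two coefficients of monomials $\kappa_T$ in (7) are linearly dependent as forms in $b$.

*Step 3.* Suppose that the two paths exist, and take $T=t_aF$ for $a=1,2$.

By (3) and Lemma 2, $\det M_{yF,t_aF}$ is a nonzero polynomial, and it does not involve $b$. Hence $\det M_{wF,t_1F}$ and $\det M_{wF,t_2F}$ are linearly dependent for generic values of the coefficients outside $b$. By continuity, they are dependent for all values.

Set these coefficients to one on the two paths and to zero elsewhere. The two forms become $(\sum b_p)^m$, with the sums running over the parents of $w$ on the respective paths. They are nonzero and involve disjoint sets of variables, a contradiction. ∎

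**Lemma 8.** *Slice equivalent DAGs have the same splits.*

*Proof.* We use induction on the number of vertices of the split. Let

$$s\to x_1\to\dots\to x_k\to w,\qquad s\to y_1\to\dots\to y_l\to w$$

be a split of $H$. By Lemma 3(b), we may restrict both graphs to its vertices. By Lemma 3(c), neither of the two paths has a collider in $G$. So in $G$ each is directed away from one of its vertices, which we call its *top*.

Suppose first that $w$ is a sink of $G$. If the tops are not both $s$, their paths to $w$ meet only at $w$. This contradicts Lemma 7 with $y=s$ and $F=\emptyset$. So both tops are $s$, as required.

Suppose now that $w$ is not a sink of $G$. Then one top is $w$. By acyclicity the other is not $s$, so $s$ is a sink of $G$. Since the v-structures agree, $x_1$ is adjacent to $y_1$, and $x_k$ is adjacent to $y_l$. By symmetry, assume that $x_1\to y_1$ in $H$. Each of the following cases gives a contradiction.

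*Case $k\ge2$.* The paths $x_1\to x_2\to\dots\to w$ and $x_1\to y_1\to\dots\to w$, after shortening, form a smaller split of $H$. It contains both edges at $w$. By induction, $w$ is a sink of $G$.

*Case $k=1$, $l\ge2$.* Acyclicity gives $x_1\to y_l$ in $H$. So $s\to x_1\to y_l$ and $s\to y_1\to\dots\to y_l$ form a smaller split. By induction, $s$ is not a sink of $G$.

*Case $k=l=1$.* Label $(s,x_1,y_1,w)=(1,2,3,4)$. Since $1$ is a sink of $G$, the parameter $\kappa_1$ enters only $C_{11}$. So $\mathcal V(G)=\mathcal V(H)$ is invariant under changing $C_{11}$.

In $H$, take $B_{21}=B_{31}=B_{42}=1$, $B_{43}=-1$, $B_{32}=0$ and $\kappa=1$. Changing $C_{11}$ shows that $\mathcal V(H)$ contains

$$\begin{pmatrix}(1-\tau)^{-1}&1&1&0\\1&2&1&1\\1&1&2&(-1)^m\\0&1&(-1)^m&3\end{pmatrix}.$$

This matrix is positive definite for small $\tau>0$. Its triangular factor has

$$L_{21}=L_{31}=1-\tau,\quad L_{41}=0,\quad L_{32}=\frac{\tau}{1+\tau},\quad L_{42}=\frac1{1+\tau},\quad L_{43}=(-1)^m+O(\tau).$$

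By Lemma 3(a), $L$ is the entrywise $m$-th power of a complex path matrix $A$ of $H$. As $H$ has no edge $1\to4$,

$$0=A_{41}=(A_{42}-A_{43}A_{32})A_{21}+A_{43}A_{31}.$$

Thus $A_{32}=A_{42}/A_{43}+A_{31}/A_{21}$. The right side is within $O(\tau)$ of a sum of two $2m$-th roots of unity. Such sums form a finite set, so for small $\tau$ the right side is either $O(\tau)$ or bounded away from zero. But $|A_{32}|\sim\tau^{1/m}$, a contradiction. ∎

**Completion of the proof.** Let $G$ and $H$ be slice equivalent. By Lemmas 3, 4 and 8, they are Markov equivalent and have the same corners. By Lemma 5, $G^*$ and $H^*$ are Markov equivalent. By symmetry, it remains to show that $Z_G(y,w)\subseteq Z_H(y,w)$ for $y\in R(w)$.

Let $t\in Z_G(y,w)$. Take a shortest $G^*$-path from $t$ to $y$ with no interior vertex in $pa_{G^*}(w)$. It is induced, and its interior vertices are not adjacent to $w$ in either closure. In $H^*$ it has no collider, so it has a top. There are three cases.

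*The top is $t$.* The path keeps its direction in $H^*$. Since $t$ is adjacent to $w$ and $y\to w$, we have $t\to w$ in $H^*$. Hence $t\in Z_H(y,w)$.

*The top is an interior vertex $a$.* The neighbor of $t$ on the path points to $t$ in $H^*$ and is not adjacent to $w$. Since the v-structures of the closures agree, $t\to w$ in $H^*$. Then $a$ has two internally disjoint $H^*$-paths to $w$, one through $t$ and one through $y$. By Lemma 1(a), $a\to w$ in $H^*$, a contradiction.

*The top is $y$.* Restrict both graphs to $w$ and its ancestors in $G$. This set contains all splits ending at $w$, so $y$ remains a corner of $w$ in the restriction of $H$. Let $F$ be the set of predecessors of $y$ in this vertex set, under a topological order of the original $H$. The chosen path avoids $F$, because its other vertices are descendants of $y$ in $H$.

Each of $y$ and $t$ has, in $G$, either an edge or a split to $w$. By Lemma 8, such a split is also a split of $H$, so it avoids $F$. Hence no single vertex other than $w$ meets all paths from $\{y,t\}$ to $w$ in $G-F$. Menger's theorem gives paths from $y$ and $t$ to $w$ that avoid $F$ and meet only at $w$. This contradicts Lemma 7.

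Only the first case can occur, so the anchors agree. ∎

## C Proofs for Sections 4 and 5

**Proof of Theorem 3.** The moment assumption gives $\hat C-C=O_p(N^{-1/2})$. So $G$ passes step 1 with probability tending to one.

Let $H$ be a DAG with no more edges than $G$ that is not slice equivalent to $G$. By Lemma 3(a), $\mathcal V(G)\not\subseteq\mathcal V(H)$. For generic $\theta$, the matrix $C$ therefore has positive distance from the closed set $\mathcal V(H)$, and $H$ fails step 1 with probability tending to one. There are finitely many such $H$. Theorem 2 completes the proof. ∎

**Proof of Proposition 2.** Any intermediate vertex can be jumped over, so there are no bottlenecks and $G^*$ is complete.

Each window $i,\dots,i+3$ contains the split $i\to i+1\to i+3$, $i\to i+2\to i+3$. By Lemma 8, these four edges keep their directions in every slice equivalent DAG. Moreover, $i+2$ is a corner of $i+3$, and $i+1\in Z(i+2,i+3)$. So $i+1\to i+2$ also keeps its direction. The windows cover all edges. ∎

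**Proof of Proposition 3.** Fix $t<y$, and condition on the edge $t\to y$.

Suppose that $y>n/2$. Each $x<y$ other than $t$ forms a v-structure $t\to y\leftarrow x$, independently with probability $p(1-p)$.

Suppose that $y\le n/2$. Choose $\lfloor n/6\rfloor$ disjoint triples $a<a'<w$ of later vertices. Independently with probability $p^5(1-p)$, a triple has $y\to a\to w$, $y\to a'\to w$ and $t\to w$, but no edge $y\to w$. In that event, $y\in R(w)$ and $t\in Z(y,w)$.

In both cases, outside an event of probability $O(e^{-cn})$, Theorem 2 forces $t\to y$ throughout the slice class. A union bound over pairs proves the first claim.

Finally, $i<j$ are adjacent in $G^*$ if at least two vertices $a$ satisfy $i\to a\to j$. With $d=j-i-1$, this fails with probability at most $(d+1)(1-p^2)^{d-1}$. This bound is summable in $d$, which proves the second claim. ∎
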